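# A Short Proof and a Correction of the Expected Risk Bound of ERMMA

Claude

*Autonomous unpublished manuscript*

## Abstract

ERMMA is a variant of stochastic gradient descent (SGD) that shrinks a random fraction of its steps. Its main guarantee, Theorem 6 of Li et al. (2017), bounds the expected risk of the averaged iterate. This paper shows that the theorem is false as printed, and gives a short, self-contained proof of a corrected version. The proof is the one-pass analysis of SGD with one added charge for each pair of steps that use the same example. It needs neither uniform stability nor a bound on the optimization error. It yields the printed bound for all parameters when risk is measured in the shrunken loss. In the original loss, it yields the printed bound on an explicit range that includes standard SGD and the parameters adopted by Li et al. For large samples and many epochs, we also find the threshold at which the printed bound fails.

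## Introduction

Recommender systems based on matrix approximation are commonly trained by several passes of SGD over the observed ratings. In a single pass each example is new when it is used, and the expected risk is easy to bound. Later passes reuse the examples, so the analysis must account for overfitting.

Hardt, Recht, and Singer (2016) handle this by splitting the expected risk into minimum empirical risk, optimization error and generalization error. Li et al. (2017) follow the same route for ERMMA, which multiplies each step by $\lambda$ with probability $s$. They conclude that suitable $s$ and $\lambda$ improve on the bound for SGD. However, their bound can be made smaller than the risk of every model. It therefore cannot be proved in its printed generality, and we do not claim to do so.

This paper gives a direct argument for what remains true. At each step we erase the earlier visits to the current example. This makes the example new again, and it moves the iterate by at most the total length of the erased steps. The one-pass proof then applies, whether examples are drawn with replacement, reshuffled or visited cyclically. Lemmas 1 and 2 and Theorem 1 contain the whole argument, and Theorem 2 tunes the step size. Theorems 3 and 4, on which that argument does not depend, show how far the printed bound can hold.

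## Problem Formulation

This section fixes the notation and then states the bound under study.

### Empirical Risk and Expected Risk

Let $S=(x_1,\dots,x_n)$ be an i.i.d. sample, and let $w_0\in\mathbb R^d$ be a fixed starting point. For every $x$, the loss $f(\cdot;x):\mathbb R^d\to\mathbb R$ is convex, and its gradient is $\beta$-Lipschitz and has norm at most $L$. We assume that $f$ is measurable and $f(w_0;x)$ is integrable. Write

$$R(w)=\mathbb E_x f(w;x),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w;x_i).$$

Assume that $R_S$ has a minimizer within distance $D$ of $w_0$. Let $u=w_*^S$ be the minimizer nearest to $w_0$, and put $r=\mathbb E R_S(u)$. Permuting the sample does not change $u$, so

$$\mathbb E f(u;x_i)=r\quad\text{for every } i. \tag{1}$$

### The ERMMA Update

For $s\in[0,1]$ and $\lambda\in(0,1]$, ERMMA computes

$$w_{t+1}=w_t-a_t\nabla f(w_t;x_{i_t}),\qquad a_t=\alpha\xi_t,\qquad \bar w_T=\frac1T\sum_{t=0}^{T-1}w_t .$$

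The multipliers $\xi_t$ are i.i.d., equal to $\lambda$ with probability $s$ and to $1$ otherwise. This is the update rule displayed by Li et al., without the regularization term. Put

$$m=\mathbb E\xi_t=1-s+s\lambda,\qquad q=\mathbb E\xi_t^2=1-s+s\lambda^2,\qquad \rho=\frac q{m^2},\qquad \kappa=\frac{m^2}\lambda .$$

We call $(i_t,a_t)_{t<T}$ the *schedule*. The sample, the index sequence and the multiplier sequence are mutually independent. Of the indices we require only that

$$\mathbb E\,\#\{(k,t): 0\le k<t<T,\ i_k=i_t\}\le \frac{T^2}{2n}. \tag{2}$$

Uniform sampling with replacement satisfies (2), since step $t$ repeats $t/n$ earlier steps on average. So does any order that visits each example once per epoch, where that number is $\lfloor t/n\rfloor$.

### The Claimed Bound

Let $\Delta=\mathbb E R(\bar w_T)-r$. Theorem 6 of Li et al. asserts that a suitable constant step $\alpha\le2/\beta$ gives $\Delta\le B$, where

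$$B=\frac{DL}{\sqrt n}\sqrt{\frac{\lambda n+2m^2T}{\lambda T}}=DL\sqrt{\frac1T+\frac{2\kappa}n}.$$

ERMMA is ordinary SGD on the shrunken loss $\xi f$, whose mean over $\xi$ is $mf$. Measuring risk in that loss turns the claim into the weaker inequality $m\Delta\le B$. We call $\Delta\le B$ the *printed form* and $m\Delta\le B$ the *weighted form*. This distinction is ours, and Remark 1 motivates it.

## A Direct Proof for ERMMA

This section first bounds the cost of reusing an example and then sums that cost along the run.

### Generalization Error Analysis

In both lemmas the schedule is fixed, with $0\le a_t\le2/\beta$. Let $w_t^{-i}$ be the iterate obtained by skipping every step that uses index $i$. It does not depend on $x_i$.

**Lemma 1.** *For all $i$ and $t$,*

$$\|w_t-w_t^{-i}\|\le L\sum_{k<t:\ i_k=i}a_k .$$

*Proof.* A step $k$ with $i_k=i$ moves one run by at most $La_k$ and leaves the other in place. Any other step applies the same map $w\mapsto w-a_k\nabla f(w;x_{i_k})$ to both runs, so it suffices to show that this map is $1$-Lipschitz.

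If the loss is $C^2$, the Jacobian $I-a_k\nabla^2f$ is symmetric with eigenvalues in $[1-a_k\beta,1]\subseteq[-1,1]$, as required. In general, convolve the loss with smooth probability densities whose supports shrink to $0$. This preserves convexity and $\beta$-smoothness, and the gradients converge pointwise. □

**Lemma 2.** *Let $c_t=\sum_{k<t:\ i_k=i_t}a_k$. Then*

$$\mathbb E R(w_t)\le\mathbb E f(w_t;x_{i_t})+\sqrt2L^2c_t .$$

*Proof.* Condition on all examples except $x=x_{i_t}$. Let $w_t'$ be the iterate computed with an independent copy of $x$ in its place. The vectors $Y=w_t-w_t^{-i_t}$ and $Y'=w_t'-w_t^{-i_t}$ are i.i.d., with norm at most $Lc_t$ by Lemma 1. Hence

$$\mathbb E\|w_t-w_t'\|^2=2\mathbb E\|Y\|^2-2\|\mathbb EY\|^2\le2L^2c_t^2 .$$

Since $w_t'$ has the law of $w_t$ and is independent of $x$,

$$\mathbb E R(w_t)=\mathbb E f(w_t';x)\le\mathbb E f(w_t;x)+L\,\mathbb E\|w_t-w_t'\|\le\mathbb E f(w_t;x)+\sqrt2L^2c_t. \qquad □$$

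**Remark 1.** Suppose that each $i_t$ is uniform and $a_t=\alpha_t\xi_t$ with $\alpha_t\le 2/\beta$. Two samples that differ only at index $i$ have the same $w_T^{-i}$. Lemma 1 therefore bounds the uniform stability of $w_T$ by $\frac{2mL^2}n\sum_t\alpha_t$. The loss $f(w;x)=Lwx$ with $x=\pm1$ attains this value. Theorem 2 of Li et al. has $m^2$ in place of $m$. Thus that theorem is true and tight for the loss $mf$, but false for $f$ whenever $m<1$.

### Expected Risk Analysis

**Theorem 1.** *For every $0<\alpha\le2/\beta$,*

$$m\Delta\le\frac{D^2}{2\alpha T}+\frac{\alpha L^2}2\Big(q+\frac{\sqrt2\,m^2T}n\Big).$$

*Proof.* Fix the schedule. Expanding the square and using convexity gives

$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2a_t\big(f(w_t;x_{i_t})-f(u;x_{i_t})\big)+a_t^2L^2. \tag{3}$$

Summing over $t<T$, we obtain

$$\sum_t a_t\big(f(w_t;x_{i_t})-f(u;x_{i_t})\big)\le\frac{D^2}2+\frac{L^2}2\sum_ta_t^2. \tag{4}$$

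Average over $S$, and apply Lemma 2 and (1):

$$\sum_t a_t\big(\mathbb E_S R(w_t)-r\big)\le\frac{D^2}2+\frac{L^2}2\sum_ta_t^2+\sqrt2L^2\sum_ta_tc_t .$$

Now average over the schedule. Since $\xi_t$ is independent of $w_t$, the left side becomes $\alpha m\sum_t(\mathbb ER(w_t)-r)$. This is at least $\alpha mT\Delta$ by convexity of $R$. On the right, $\mathbb E\sum_ta_t^2=\alpha^2qT$, and (2) gives $\mathbb E\sum_ta_tc_t\le\alpha^2m^2T^2/(2n)$. Divide by $\alpha T$. □

It remains to choose the step size.

**Theorem 2.**

*(a) Weighted form. For all $s,\lambda,n,T$, if $\alpha=D^2/(TB)\le2/\beta$, then $m\Delta\le B$.*

*(b) Printed form. If $(\rho-1)n\le(2\kappa-\sqrt2)T$ and $\alpha=D^2/(mTB)\le2/\beta$, then $\Delta\le B$.*

*(c) Corrected form. With no further condition, some $\alpha\le2/\beta$ gives*

$$\Delta\le\max\Bigg\{DL\sqrt{\frac\rho T+\frac{\sqrt2}n},\ \frac{\beta D^2}{2mT}\Bigg\}.$$

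*Proof.* Let $C=DL\sqrt{q/T+\sqrt2m^2/n}$. If $K\ge C$ and $\alpha=D^2/(TK)\le2/\beta$, then Theorem 1 gives

$$m\Delta\le \frac K2+\frac{C^2}{2K}\le K .$$

For (a), take $K=B$, which is at least $C$ because $q\le1$ and $\lambda\le1$. For (b), take $K=mB$. The first hypothesis of (b) is exactly $mB\ge C$. For (c), take $K=\max\{C,\beta D^2/(2T)\}$. □

**Remark 2.** For standard SGD, $\rho=\kappa=1$. Part (b) then applies to all $n$ and $T$, and recovers the bound of Hardt et al. that Li et al. quote as their Theorem 4. For the settings $(s,\lambda)=(0.8,0.8)$ and $(0.1,0.5)$ used by Li et al., the first hypothesis of (b) holds once $T\ge0.026\,n$. The first setting has $\kappa=0.882$, so it would be out of reach with the usual constant $2$ in place of $\sqrt2$.

**Remark 3.** We read "suitable" as requiring the tuned step to be at most $2/\beta$. Some such condition is necessary even for standard SGD, because the iterates travel at most $2TL/\beta$. Li et al. do not display their step size, and we have not seen their supplementary proof. However, $B$ is the minimum over $\alpha$ of

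$$\frac{D^2}{2\lambda\alpha T}+\frac{\lambda\alpha L^2}2+\frac{m^2\alpha L^2T}n,$$

which is their optimization bound at step $\lambda\alpha$ plus half their stability bound. The minimizer is $D^2/(\lambda TB)$. Since $\lambda\le m\le1$, the steps in (a) and (b) are admissible whenever this one is.

## Extension of the Analysis

This section shows that the printed form needs a restriction on $\kappa$, and that the threshold for large samples and many epochs is $\kappa=1/2$.

### A Counterexample to the Printed Form

The following lower bound holds for every model. It therefore does not depend on the step size, the sampling scheme or the interpretation of the update.

**Theorem 3.** *For every $n$ and every $\varepsilon\in(0,1)$, there is an instance with $w_0=0$, $L=1$, $D=1+2\varepsilon$ and finite $\beta$ such that*

$$R(w)-r\ge\frac{1-\varepsilon}{\sqrt n+1}-2\varepsilon\quad\text{for all } w .$$

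*Consequently, the printed form is false whenever $\kappa<1/2$.*

*Proof.* Take $d\ge n^2/\varepsilon$, let $x$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and set

$$g(w;x)=\max\{-\langle x,w\rangle,\ \|w\|-1\}.$$

Let $f(\cdot;x)$ be the convolution of $g(\cdot;x)$ with a smooth, even probability density $\psi$ supported in the ball of radius $\varepsilon$. Then $f$ is convex, $1$-Lipschitz and $\beta$-smooth with $\beta=\int\|\nabla\psi\|$, and $|f-g|\le\varepsilon$.

We have $f(0;x)\le\varepsilon$ and $f(w;x)\ge\|w\|-1-\varepsilon$. Hence $R_S$ and $R$ have minimizers, all of norm at most $1+2\varepsilon$. Also, $\mathbb Ex=0$ gives $R(w)\ge-\varepsilon$ for every $w$.

Put $\gamma=1/(\sqrt n+1)$. With probability at least $1-n^2/d\ge1-\varepsilon$, the examples are orthonormal. In that event, both terms of $g(w;x_i)$ equal $-\gamma$ at $w=\gamma\sum_jx_j$, so $\min R_S\le\varepsilon-\gamma$. In every case $\min R_S\le\varepsilon$. Thus $r\le\varepsilon-(1-\varepsilon)\gamma$, which proves the inequality.

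If $\kappa<1/2$, choose $n$ with $\sqrt{2\kappa/n}<\gamma$. Then $\Delta>B$ for small $\varepsilon$ and all large $T$. □

**Remark 4.** Take $s=0.9$ and $\lambda=0.1$, which lie in the range where Remark 2 of Li et al. claims an improvement. With $n=100$, $\varepsilon=10^{-3}$ and any $T\ge10^4$,

$$\Delta>0.088>0.086>B .$$

The tuned steps tend to $0$ as $T$ grows while $\beta$ stays fixed, so the step condition does not rescue the claim.

Li et al. write their distance condition as $\|w_0-w_*\|\le D$, and we have taken $w_*$ to be the empirical minimizer. The example also satisfies the condition for the minimizers of $R$. Under that reading, the proofs of Theorems 1 and 2 hold unchanged with $u=w_*$ and $r=R(w_*)$. A comparison with the minimum empirical risk is then impossible, since $0$ minimizes $R$ in the example and $D=0$ would be allowed.

### The Sharp Constant

Evaluating the risk at the erased iterates themselves replaces $\sqrt2$ by $1$, at the price of a lower-order term.

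**Theorem 4.** *Suppose that the indices are drawn uniformly with replacement and that $\alpha=D/\big(mL\sqrt{T(\rho+T/n)}\big)\le2/\beta$. Then*

$$\Delta\le DL\sqrt{\frac\rho T+\frac1n}+\frac{6DL}n .$$

*Proof.* Let $e(t)=\mathbb ER(w_t)-r$. Since $r\le\mathbb ER_S(w)=R(w)$ for each fixed $w$, we have $e(t)\ge0$. Both $\mathbb ER(u)$ and $r$ are within $DL$ of $R(w_0)$, so $\mathbb ER(u)\le r+2DL$. Given $S$ and $w_t$, the loss difference in (3) has mean $R_S(w_t)-R_S(u)\ge0$ and is independent of $a_t$. Hence $\mathbb E\|w_t-u\|^2\le D^2+\alpha^2qL^2T\le2D^2$, and

$$0\le e(t)\le(2+\sqrt2)DL\qquad(t<T). \tag{5}$$

Add an independent example $x_{n+1}$, leaving $u$ unchanged. Run ERMMA with the same $\alpha$ on all $n+1$ examples, with i.i.d. uniform indices $j_k$ and iterates $y_k$. Define $a_k$ and $c_k$ for this run, and put $v_k=y_k^{-j_k}$.

Given $j_k$, each earlier step survives the erasure independently with probability $n/(n+1)$. The surviving indices are uniform on the other $n$ examples. So $v_k$ has the law of $w_{N_k}$, where $N_k$ counts the successes among the first $k$ trials of an independent Bernoulli sequence with that probability. Given the schedule, $v_k$ is independent of $x_{j_k}$. Therefore

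$$\mathbb Ef(v_k;x_{j_k})=r+\mathbb Ee(N_k),\qquad \mathbb Ef(u;x_{j_k})=\frac{nr+\mathbb ER(u)}{n+1}\le r+\frac{2DL}n .$$

Lemma 1 gives $f(v_k;x_{j_k})\le f(y_k;x_{j_k})+L^2c_k$. Inequality (4) for the new run thus yields

$$\sum_ka_k\big(f(v_k;x_{j_k})-f(u;x_{j_k})\big)\le\frac{D^2}2+\frac{L^2}2\sum_ka_k^2+L^2\sum_ka_kc_k .$$

On the left, each $a_k$ is independent of the difference it multiplies. Taking expectations and dividing by $\alpha mT$ gives

$$\frac1T\sum_{k<T}\mathbb Ee(N_k)-\frac{2DL}n\le\frac{D^2}{2\alpha mT}+\frac{\alpha mL^2}2\Big(\rho+\frac Tn\Big)=DL\sqrt{\frac\rho T+\frac1n}.$$

Finally, $N_0,\dots,N_{T-1}$ miss exactly $T-1-N_{T-1}$ of the values $0,\dots,T-1$, and this number has mean at most $T/n$. By convexity and (5),

$$\Delta\le\frac1T\sum_{t<T}e(t)\le\frac1T\sum_{k<T}\mathbb Ee(N_k)+\frac{(2+\sqrt2)DL}n .$$

The theorem follows because $4+\sqrt2<6$. □

**Remark 5.** Fix $s$ and $\lambda$, and let $n$ and $T/n$ tend to infinity with the step admissible. Theorems 3 and 4 show that the worst-case value of $\Delta$ is $(1+o(1))DL/\sqrt n$, whereas $B=(\sqrt{2\kappa}+o(1))DL/\sqrt n$. In this regime the printed form holds for $\kappa>1/2$ and fails for $\kappa<1/2$. The true leading constant does not depend on $s$ or $\lambda$, so shrinking does not improve it. We do not settle the boundary $\kappa=1/2$ or the exact range of validity for finite $n$ and $T$.

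## Related Work

The simplest earlier proof that we know of a bound of this form is that of Hardt, Recht, and Singer (2016) for standard SGD. It uses a theorem deriving generalization from uniform stability, a growth recursion for two coupled runs, and a stability bound for averaged iterates. A risk decomposition then joins these to the optimization bound of Nemirovsky and Yudin (1983). Our proof keeps their central idea that gradient steps do not expand distances, a fact that goes back to Baillon and Haddad (1977). It applies this idea only to the example in current use, and it never estimates the empirical risk of an iterate. This is why Theorem 1 does not need unbiased gradients and needs no separate convergence analysis for cyclic or reshuffled orders.

The closest work in structure is that of Agarwal et al. (2020). They combine a telescoping regret inequality with stability, for consecutive steps on each fresh batch and a fixed comparator. Agarwal and Duchi (2013) and Sherman, Koren, and Mansour (2021) also combine regret with stability, for dependent data and random-order streams respectively. Inequality (4) is the usual regret bound (Zinkevich 2003). Without repeated examples, our argument is the online-to-batch conversion (Cesa-Bianchi, Conconi, and Gentile 2004).

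Deleting an example, or exchanging it with an independent copy, is a standard device of stability theory (Bousquet and Elisseeff 2002). Lei and Ying (2020) and Schliserman and Koren (2022) bound the resulting average movement of gradient iterates. Nikolakakis, Karbasi, and Kalogerias (2023) bound the generalization error for arbitrary data-independent schedules. Zhang et al. (2021) show that the convex stability bound of Hardt et al. is tight, in agreement with Remark 1. Lower bounds of order $DL/\sqrt n$ are classical (Nemirovsky and Yudin 1983). Theorem 3 adapts the familiar linear-loss example to obtain the constant needed here.

## Conclusion

This paper bounds the expected risk of ERMMA by adding a charge for repeated examples to the one-pass proof for SGD. The argument gives the bound of Li et al. for all parameters in the shrunken loss, and on an explicit range in the original loss. Their theorem as printed fails whenever $(1-s+s\lambda)^2<\lambda/2$, and this threshold is exact for large samples and many epochs. These findings concern the convex theory and do not bear on the reported recommendation experiments.

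## References

Agarwal, A., and Duchi, J. C. 2013. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory* 59(1):573–587.

Agarwal, N.; Anil, R.; Koren, T.; Talwar, K.; and Zhang, C. 2020. Stochastic optimization with laggard data pipelines. arXiv:2010.13639.

Baillon, J.-B., and Haddad, G. 1977. Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel Journal of Mathematics* 26:137–150.

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2004. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50(9):2050–2057.

Hardt, M.; Recht, B.; and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*. arXiv:1509.01240.

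Lei, Y., and Ying, Y. 2020. Fine-grained analysis of stability and generalization for stochastic gradient descent. arXiv:2006.08157.

Li, D.; Chen, C.; Lv, Q.; Shang, L.; Chu, S. M.; and Zha, H. 2017. ERMMA: Expected risk minimization for matrix approximation-based recommender systems. In *AAAI*.

Nemirovsky, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nikolakakis, K. E.; Karbasi, A.; and Kalogerias, D. 2023. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247.

Schliserman, M., and Koren, T. 2022. Stability vs implicit bias of gradient methods on separable data and beyond. arXiv:2202.13441.

Sherman, U.; Koren, T.; and Mansour, Y. 2021. Optimal rates for random order online optimization. arXiv:2106.15207.

Zhang, Y.; Zhang, W.; Bald, S.; Pingali, V.; Chen, C.; and Goswami, M. 2021. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274.

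Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
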